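# Counting the Boolean functions of an oscillating quantum perceptron

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many Boolean functions the $N$-qubit perceptron with sinusoidal readout can compute when its frequency is tuned together with its weights. We prove that their number is asymptotic to $(2e/\pi N)^{1/4}\,2^{N(N-1)}/\sqrt{N!}$. This is asymptotically the volume of the zonotope whose vertices count the functions of the classical perceptron. We also locate the frequency at which the repertoire stops growing: the lowest frequency that computes a typical function is $\pi\sqrt{N/12}$ plus an asymptotically Gaussian fluctuation of variance $\pi^2/60$. The main tool is a super-exponential lower bound on the integer relations among random sign vectors.

## 1 Introduction and motivation

The output of a parametrized quantum circuit oscillates with its parameters, and one would like to know how much expressive power this adds. Benatti, Gharahi, Gramegna, Mancini and Parisi [1] isolate the effect in a perceptron whose readout is a sine of tunable frequency $\lambda$. Their replica-symmetric computation predicts a storage capacity that grows without bound with $\lambda$. They call the gain a *pseudo quantum advantage*, because a classical sine neuron shares it. Generalization in this model is studied in [2], and the algorithmic hardness of a version with binary weights in [3]. These works keep $\lambda$ fixed as $N\to\infty$ and test the device on $O(N)$ random patterns.

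Another measure of a neuron is the number of Boolean functions it computes on the whole cube [4]. For the classical perceptron this number $T_N$ has a long history. An upper bound goes back to Schläfli and Cover [5]. Zuev [6], using a theorem of Odlyzko [7], proved $\log_2T_N\sim N^2$. Kahn, Komlós and Szemerédi [8] obtained
$$\log_2T_N=N^2-N\log_2N+O(N),\tag{1}$$
and finer asymptotics are the subject of [9, 10]. Periodic neurons on binary inputs appear as the product units of Durbin and Rumelhart [11], and Vapnik–Chervonenkis bounds for product unit networks are given in [12]. To our knowledge, the functions of a periodic neuron have not been counted.

In this work we count them up to a factor $1+o(1)$, and we find the frequency that a typical one requires. As in the classical case, we count the cells of an arrangement through their vertices. Two new obstacles arise. First, the arrangement lives on a torus, so its degeneracies are arithmetic: they come from integer relations among the patterns. Second, the sine forgets the integer part of the phase, so distant cells might compute the same function. We show that both effects are negligible.

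## 2 Basic tools

This section recalls the model, relates its functions to a periodic arrangement of hyperplanes, and collects what we need about random matrices. Throughout, $\|\cdot\|$ is the Euclidean norm. The constants $c,C>0$, and those implied by $O(\cdot)$, depend only on parameters declared fixed.

### 2.1 The quantum perceptron

In [1] a pattern $x\in\{\pm1\}^N$ is encoded in an eigenstate of $\sigma_z^{(1)},\dots,\sigma_z^{(N)}$, and the gate
$$U(w,\lambda)=\exp\Big(-\frac{\mathrm i}{2}\,\frac{\lambda}{\|w\|}\,w\cdot\sigma_z\otimes\sigma_y^{(\mathrm{out})}\Big)$$
is applied. The readout has expectation $\sin(\lambda\,w\cdot x/\|w\|)$. Setting $y=\lambda w/(\pi\|w\|)$, the perceptron computes
$$f_y(x)=\operatorname{sgn}\sin(\pi\,y\cdot x),\qquad \lambda=\pi\|y\|.$$
We admit only those $y$ for which the readout never vanishes. Let $\mathcal F_N$ be the set of the resulting functions, and put
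$$Q_N=|\mathcal F_N|,\qquad \lambda(f)=\inf\{\pi\|y\|:f_y=f\}.$$
For $z\in\mathbb Z^N$ one has
$$f_{-y}=-f_y,\qquad f_{y+z}=(-1)^{z_1+\dots+z_N}f_y.\tag{2}$$

**Remark 1.** If $\lambda\sqrt N<\pi$, then $f_y(x)=\operatorname{sgn}(w\cdot x)$, and one gets the $T_N$ classical functions. At the other extreme, for fixed $N\ge2$, every sufficiently large single frequency realizes all of $\mathcal F_N$. Indeed, each function has an open $2\mathbb Z^N$-periodic set of representatives, and large spheres equidistribute modulo $2\mathbb Z^N$. A trainable bias acts as one more input and replaces $Q_N$ by $Q_{N+1}$.

### 2.2 Cells and vertices

Let $\mathscr I=\{x\in\{\pm1\}^N:x_1=1\}$, which contains one pattern from each antipodal pair. The *walls* are the hyperplanes $y\cdot x=m$, with $x\in\mathscr I$ and $m\in\mathbb Z$. They cut $\mathbb R^N$ into open convex *cells*, on each of which $f_y$ is constant. Two points $y,y'$ of a closed cell satisfy $\|y-y'\|_1\le1$, as one sees by taking $x=\operatorname{sgn}(y-y')$. We count cells and their vertices modulo $\mathbb Z^N$. By (2), a cell then determines a pair $\{f,-f\}$.

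A *basis* is a set $S\subset\mathscr I$ of $N$ independent patterns. Let $X_S$ be the matrix with these rows. The walls of $S$ meet in the points of the group
$$\Gamma_S=X_S^{-1}\mathbb Z^N/\mathbb Z^N,\qquad|\Gamma_S|=|\det X_S|.$$
A *random sign matrix* has independent uniform $\pm1$ entries. Let $X$ be one of size $N\times N$ and put $D_N=\mathbb E|\det X|$. Each basis corresponds to $2^NN!$ matrices, so
$$V_N:=\sum_S|\det X_S|=\frac{2^{N(N-1)}}{N!}\,D_N.\tag{3}$$

Fix a generic linear functional on $\mathbb R^N$ and call it the height. Every cell has a unique lowest vertex. A vertex is *simple* if it lies on exactly $N$ walls. It is then the lowest vertex of exactly one cell, namely the adjacent cell whose $N$ edges all point upwards. The following bound on cells is standard for toric arrangements [13].

**Lemma 2.** *There are at most $V_N$ cells, and $Q_N\le V_N+2^N$.*

*Proof.* Translate the walls of each pattern by a small generic amount. The number of cells does not decrease. All vertices become simple, and there are $V_N$ of them, so there are now $V_N$ cells.

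By (2), the reflection $y\mapsto-y$ preserves the pair $\{f,-f\}$ of a cell. A cell that is its own reflection contains, by convexity, one of the $2^N$ points with $2y\in\mathbb Z^N$. Hence there are at most $(V_N+2^N)/2$ pairs. ∎

### 2.3 Random sign matrices

For a $k\times n$ matrix $A$ with $k\le n$, write $\operatorname{vol}A=\det(AA^T)^{1/2}$. The *tilted law* of a random sign matrix $A$ is its law reweighted by $\operatorname{vol}A/\mathbb E\operatorname{vol}A$.

**Lemma 3.** *Let $A$ be a $k\times n$ random sign matrix, $n\ge2$, and let $W^2=n!/(n-k)!$. Then*
$$n^{-C}W\le\mathbb E\operatorname{vol}A\le\big(\mathbb E(\operatorname{vol}A)^8\big)^{1/8}\le n^CW.$$
*An event of probability $\varepsilon$ has tilted probability at most $n^C\varepsilon^{1/2}$.*

*Proof.* Adding a row $x$ multiplies the volume by $\|\Pi x\|$, where $\Pi$ projects onto the orthogonal complement of the earlier rows. If $\Pi$ has rank $d$, then $\mathbb E\|\Pi x\|^2=d$. Hence $\mathbb E(\operatorname{vol}A)^2=W^2$.

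The function $\|\cdot\|^8$ is an average of eighth powers of linear forms, and even moments of sign sums are at most the Gaussian ones. Thus $\mathbb E\|\Pi x\|^8\le d(d+2)(d+4)(d+6)$, which gives the upper bound. The lower bound follows from Hölder's inequality, and the last claim from Cauchy–Schwarz. ∎

Two vectors are *parallel* if they are equal or opposite. The next two statements are proved in Appendices A and B.

**Proposition 4.** *Fix $K\ge1$ and $s\ge0$. Let $M$ be an $m\times n$ random sign matrix with $n-s\le m\le n$. The probability that no two columns of $M$ are parallel, and yet $Mb=0$ for some $b\in\mathbb Z^n$ with $0<\|b\|\le K^n$, is $O(0.4^n)$.*

**Proposition 5.** *As $N\to\infty$, $\;D_N\sim(2e/\pi N)^{1/4}\sqrt{N!}$.*

Proposition 4 plays the role that Odlyzko's theorem has in the classical count. It must survive a sum over $2^{N-1}$ patterns, so a bound of the form $(1/2+o(1))^n$, as in the singularity problem [14], would not suffice.

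## 3 The number of computable functions

Our main results are the following.

**Theorem 6.** *One has $Q_N=(1+O(N^{-1/2}))\,V_N$. Consequently*
$$Q_N\sim\Big(\frac{2e}{\pi N}\Big)^{1/4}\frac{2^{N(N-1)}}{\sqrt{N!}}.\tag{4}$$

**Theorem 7.** *If $f$ is uniform in $\mathcal F_N$, then $\lambda(f)-\pi\sqrt{N/12}$ converges in law to a centred Gaussian of variance $\pi^2/60$.*

**Remark 8.** Consider the zonotope $\sum_{x\in\mathscr I}[0,x]$. Its vertices correspond to the regions of the hyperplanes $x^\perp$, so there are $T_N$ of them. Its volume is $V_N$. Passing from the classical to the oscillating perceptron therefore replaces the number of vertices by the volume.

### 3.1 Typical vertices

Let $\nu$ be the uniform law on the $V_N$ pairs $(S,v)$, where $S$ is a basis and $v\in\Gamma_S$. Under $\nu$, the matrix $X_S$, with its rows randomly ordered and signed, has the tilted law. We will use that, for $k\in\mathbb Z^N$, the character $v\mapsto e^{2\pi\mathrm i\,k\cdot v}$ is trivial on $\Gamma_S$ exactly when $k\in X_S^T\mathbb Z^N$.

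**Lemma 9.** $\nu(v\text{ is not simple})=O(0.9^N)$.

*Proof.* Fix $S$ and $x\in\mathscr I\setminus S$. Let $M$ be the $N\times(N+1)$ matrix whose columns are the patterns of $S$ followed by $x$. Its integer kernel is generated by a primitive vector $a$.

The character defined by $x$ has order $|a_{N+1}|$ on $\Gamma_S$. The vector of signed maximal minors of $M$ is proportional to $a$ and has norm $\operatorname{vol}M$. Therefore
$$\#\{v\in\Gamma_S:x\cdot v\in\mathbb Z\}=\frac{|\det X_S|}{|a_{N+1}|}=\frac{\operatorname{vol}M}{\|a\|}.$$
Summing over $S$ and $x$ and using (3), we get
$$\nu(v\text{ is not simple})\le\frac{2^{N-1}}{D_N}\,\mathbb E\Big[\frac{\operatorname{vol}M}{\|a\|};\ \operatorname{rank}M=N,\text{ no parallel columns}\Big],$$
where $M$ is now a random sign matrix.

Split the expectation according to whether $\|a\|>4^{N+1}$. On the part where $\|a\|\le4^{N+1}$, use $\|a\|\ge1$, Proposition 4 and Hölder's inequality with exponents $8$ and $8/7$. By Lemma 3, the right side is at most $N^C2^N(4^{-N}+0.4^{7N/8})$. Finally, $2\cdot0.4^{7/8}<0.9$. ∎

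**Lemma 10.** *Fix $s$. If $k\in\mathbb Z^N$ has at most $s$ nonzero entries and $0<\|k\|\le2^N$, then*
$$\big|\mathbb E_\nu\,e^{2\pi\mathrm i\,k\cdot v}\big|\le N^C2^{-N/2}.$$

*Proof.* The expectation equals the tilted probability that $k=X^Tb$ for some $b\in\mathbb Z^N$. By Lemma 3, the event $|\det X|<2^{-N}\sqrt{N!}$ has tilted probability at most $N^C2^{-N}$. Outside this event, Cramer's rule and Hadamard's inequality give
$$0<\|b\|\le\|k\|\,\frac{2^NN^{N/2}}{\sqrt{N!}}\le7^N.$$
Moreover, $b$ is annihilated by the rows of $X^T$ outside the support of $k$, and there are at least $N-s$ of them. By Proposition 4, such a $b$ exists with probability $O(N^22^{-N})$, the main term coming from parallel columns. Lemma 3 converts this into the stated bound. ∎

Split the coordinates into two fixed sets $I_1,I_2$ whose sizes differ by at most one. Call a vertex $v$ *good* if it is simple and
$$\sum_{j\in I_i}\sin^2(\pi kv_j)\ge N/8\qquad\text{for }i=1,2\text{ and all integers }1\le k\le\sqrt N.\tag{5}$$
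By Lemma 10, each sum has mean $N/4+O(1)$ and variance $O(N)$. Chebyshev's inequality and Lemma 9 give $\nu(v\text{ is not good})=O(N^{-1/2})$.

Call a cell *good* if its lowest vertex is good. A simple vertex belongs to exactly one pair $(S,v)$, so
$$\#\{\text{good cells}\}=(1-O(N^{-1/2}))\,V_N.\tag{6}$$

### 3.2 A typical function determines its weights

Let $y$ belong to a good cell with lowest vertex $v$. Since $\|y-v\|_1\le1$, the sums in (5), evaluated at $y$, are at least $N/8-\pi\sqrt N\ge N/10$ for large $N$. For a uniform pattern $x$ and $1\le k\le\sqrt N$, it follows that
$$\big|\mathbb E\,e^{\mathrm i\pi k\,y_{I_i}\cdot x_{I_i}}\big|=\prod_{j\in I_i}|\cos(\pi ky_j)|\le e^{-N/20}.$$
The Erdős–Turán inequality [15] bounds the discrepancy of a law $\mu$ on the circle by $C(1/h+\sum_{k\le h}|\hat\mu(k)|/k)$. With $\eta=N^{-1/2}$, it gives the following property.

**(E)** For $i=1,2$, the partial phase $y_{I_i}\cdot x_{I_i}$ falls in each arc of $\mathbb R/2\mathbb Z$ with probability equal to the normalized length of the arc, up to $O(\eta)$.

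**Lemma 11.** *Let $N$ be large, let $y,y'$ lie in good cells, and suppose $f_{y'}=\pm f_y$. Then there are $\sigma=\pm1$ and $z\in\mathbb Z^N$ such that $\|y'-\sigma y-z\|_1=O(\eta)$, and $y'$ lies in the cell of $\sigma y+z$.*

*Proof.* Replacing $y'$ by $-y'$ if necessary, assume $f_{y'}=f_y$. This preserves (E), which is all that we use. Regard $a=y_{I_1}\cdot x_{I_1}$ and $b=y_{I_2}\cdot x_{I_2}$ as points of $\mathbb R/2\mathbb Z$, and define $a',b'$ from $y'$ in the same way.

Take two values of $x_{I_1}$, with phases $a$ and $\tilde a$. By (E), the fraction of the $x_{I_2}$ on which they give different outputs is $\operatorname{dist}(a,\tilde a)+O(\eta)$. This fraction depends only on the function. Hence, for all such pairs,
$$\operatorname{dist}(a',\tilde a')=\operatorname{dist}(a,\tilde a)+O(\eta).$$

By (E), two values of $x_{I_1}$ give $a=O(\eta)$ and $a=1/2+O(\eta)$. The corresponding values of $a'$ are $c_1$ and $c_1+\sigma_1/2+O(\eta)$, for some $c_1$ and some sign $\sigma_1$. The distances from two points a quarter turn apart determine the cosine and the sine of an angle. So, for every pattern,
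$$a'=\sigma_1a+c_1+O(\eta),\qquad\text{and likewise}\qquad b'=\sigma_2b+c_2+O(\eta).$$

By (E), the pair $(a,b)$ comes within $O(\eta)$ of every point of $(\mathbb R/2\mathbb Z)^2$. If $\sigma_1\ne\sigma_2$, we could make $a+b$ close to $1/2$ and $a'+b'$ close to $-1/2$, contradicting $f_{y'}=f_y$. Thus $\sigma_1=\sigma_2=:\sigma$, and $(y'-\sigma y)\cdot x$ is constant modulo $2$ up to $O(\eta)$.

Flipping one coordinate of $x$ shows that $y'-\sigma y=z+u$, with $z\in\mathbb Z^N$ and $\|u\|_\infty=O(\eta)$. Since $z\cdot x$ is constant modulo $2$, so is $u\cdot x$, up to $O(\eta)$. But $u\cdot x$ changes by $O(\eta)$ along each edge of the cube, so it stays within $O(\eta)$ of a single real number. Taking $x=\pm\operatorname{sgn}u$ gives $\|u\|_1=O(\eta)$.

Finally, put $\tilde y=\sigma y+z$, so that $f_{\tilde y}=\pm f_{y'}$. With the minus sign, every $y'\cdot x$ would lie within $O(\eta)$ of an integer, contradicting (E). So the sign is plus. The integer parts of $\tilde y\cdot x$ and $y'\cdot x$ then have the same parity and differ by at most one. They are therefore equal for every $x$, and the two points lie in the same cell. ∎

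### 3.3 The count and the saturation frequency

*Proof of Theorem 6.* By Lemma 11, at most two good cells give the same pair $\{f,-f\}$. Hence $Q_N$ is at least the number of good cells. Together with (6) and Lemma 2, this gives the first claim. Formula (4) follows from (3) and Proposition 5. ∎

*Proof of Theorem 7.* There are $(1+o(1))V_N/2$ pairs $\{f,-f\}$ and $(1-o(1))V_N$ good cells, and each pair comes from at most two good cells. So the pair given by a uniform good cell is within $o(1)$ of uniform in total variation.

By Lemma 2 and (6), only $o(V_N)$ pairs are given by a cell that is not good. For every other pair, Lemma 11 and (2) show that
$$\lambda(f)=\lambda(-f)=\pi\operatorname{dist}(v,\mathbb Z^N)+O(\eta),$$
where $v$ is the lowest vertex of any of its cells. It therefore suffices to find the law of $\operatorname{dist}(v,\mathbb Z^N)$ under $\nu$.

Write $\operatorname{dist}(v,\mathbb Z^N)^2=\sum_j\psi(v_j)$, where $\psi(t)=\operatorname{dist}(t,\mathbb Z)^2$. The Fourier coefficients of $\psi$ are $O(k^{-2})$. Expand a mixed moment of the $\psi(v_j)$ of fixed order in Fourier series. The modes of norm larger than $2^N$ contribute $O(2^{-N})$, and Lemma 10 controls the other nonzero modes. So this moment agrees, up to $N^C2^{-N/2}$, with its value for independent uniform $v_j$.

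For uniform $t$, the variable $\psi(t)$ has mean $1/12$ and variance $1/180$. By the method of moments,
$$N^{-1/2}\sum_j\big(\psi(v_j)-\tfrac1{12}\big)\Longrightarrow\mathcal N\big(0,\tfrac1{180}\big).$$
Taking the square root gives $\operatorname{dist}(v,\mathbb Z^N)-\sqrt{N/12}\Rightarrow\mathcal N(0,1/60)$. ∎

## 4 Conclusions and outlook

Comparing (4) with (1), the oscillating readout gains $\frac12N\log_2N+O(N)$ bits over the classical perceptron and leaves the leading term $N^2$ unchanged. This is the full extent of the pseudo quantum advantage when it is measured by the number of functions.

At fixed $N$, the repertoire saturates within a frequency window of bounded width. Frequencies up to $\pi\sqrt{N/12}-\omega$ reach a vanishing fraction of $\mathcal F_N$, and frequencies up to $\pi\sqrt{N/12}+\omega$ reach almost all of it, for any $\omega\to\infty$. The replica analysis cannot see this scale, since it takes $N\to\infty$ at fixed $\lambda$.

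Theorem 7 allows the frequency to be tuned below a ceiling. We have not determined the count at one prescribed frequency of order $\sqrt N$, where $y$ is confined to a sphere. The count for networks of oscillating perceptrons is also open.

## Appendix A. Integer relations among random sign vectors

For $b\in\mathbb Z^n$, let $\varrho(b)=\mathbb P(x\cdot b=0)$, with $x$ uniform in $\{\pm1\}^n$. Put $\gamma=2^{-n/5}$. Call a sublattice of $\mathbb Z^n$ *unstructured* if $\varrho(b)\le\gamma$ for all its nonzero vectors $b$.

### A.1 Anti-concentration on the kernel

The proof below locates the scale at which a vector becomes concentrated, and counts concentrated vectors by averaging. This plan is Tikhomirov's [14]. We use powers of $3$ as scales in place of rounding. Counting modulo a prime appears in [16], and the Fourier bound and the use of dissociated sets are classical [17].

**Lemma 12.** *Fix $d$, and let $M$ be an $(n-d)\times n$ random sign matrix. With probability $1-O(0.4^n)$, either two columns of $M$ are parallel or $\ker M\cap\mathbb Z^n$ is unstructured.*

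*Proof.* It suffices to consider primitive kernel vectors $b$, which are nonzero modulo $3$.

*Sparse vectors.* If $v\in(\mathbb Z/3)^n$ has $k$ nonzero entries, then
$$\mathbb P(x\cdot v\equiv0)=\tfrac13\big(1+2(-\tfrac12)^k\big).$$
This vanishes for $k=1$ and is at most $3/8$ for $k\ge3$. For $k=2$, the relation $Mv\equiv0$ means that two columns are parallel.

Fix $\delta>0$ so small that, for large $n$, at most $1.06^n$ vectors $v$ have $k\le\delta n$. Since $1.06\cdot3/8<0.4$, a union bound lets us assume that every primitive kernel vector is *spread*, meaning that more than $\delta n$ of its entries are nonzero modulo $3$.

*Choice of scale.* For $q$ a power of $3$, define
$$g_q(v)=q\,\mathbb P(x\cdot v\equiv0\bmod q)=\sum_{t\in\mathbb Z/q}\ \prod_{i=1}^n\cos\frac{2\pi tv_i}{q}.$$
Then $g_1=1$, $g_{3q}(b)\le3g_q(b)$ and $g_q(b)\ge q\varrho(b)$. If $\varrho(b)>\gamma$ and $n$ is large, there is therefore a $q\le2^{n/4}$ with $2\le g_q(b)<6$.

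We claim that, for every fixed integer $h\ge3$ and uniformly in $q\le2^{n/4}$,
$$\#\{v\in(\mathbb Z/q)^n:\ v\text{ spread},\ g_q(v)\ge2\}=O(h^{-n/4}q^n).\tag{7}$$
A given $v$ with $g_q(v)<6$ satisfies $Mv\equiv0\bmod q$ with probability at most $(6/q)^{n-d}$. A union bound over $v$ and $q$ then gives $O\big(n(6\cdot2^{d/4}h^{-1/4})^n\big)$. This is $O(0.4^n)$ once $h$ is large in terms of $d$, so it remains to prove (7).

*Proof of (7).* At most $h$ nonzero elements $t\in\mathbb Z/q$ have additive order at most $h$. If $v$ is spread, each of them contributes at most $\cos(\pi/h)^{\delta n}=o(1)$ to $g_q(v)$. The term $t=0$ contributes $1$. Hence $g_q(v)\ge2$ implies
$$\Sigma(v):=\sum_{\operatorname{ord}t>h}\ \prod_{i=1}^n\Big|\cos\frac{2\pi tv_i}{q}\Big|\ge\frac12.$$
For $v$ uniform in $(\mathbb Z/q)^n$ and $u$ uniform in $\mathbb Z/q$,
$$\mathbb E\,\Sigma^{2h}=\sum_{t_1,\dots,t_{2h}}A(t)^n,\qquad A(t)=\mathbb E_u\prod_{l=1}^{2h}\Big|\cos\frac{2\pi t_lu}{q}\Big|,$$
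where all the $t_l$ have order larger than $h$.

Given a tuple, choose a maximal set $J$ of indices such that $(t_l)_{l\in J}$ is *dissociated*: no nontrivial combination with coefficients in $\{0,\pm1\}$ vanishes. Let $r=|J|\ge1$. Every other $t_l$ is such a combination, so $O(q^r)$ tuples have a given $r$.

Expanding the cosines, and using that $q$ is odd, we find
$$\mathbb E_u\prod_{l\in J}\cos^2\frac{2\pi t_lu}{q}=2^{-r},\qquad\mathbb E_u\cos^{2h}\frac{2\pi t_lu}{q}=\binom{2h}{h}4^{-h}\le h^{-1/2}.$$
By Cauchy–Schwarz, $A(t)\le2^{-r/2}$. If $r\le h$, at least $h$ indices lie outside $J$, and Hölder's inequality applied to $h$ of them improves this to $A(t)\le2^{-r/2}h^{-1/4}$. Since $q\,2^{-n/2}\le2^{-n/4}$,
$$\mathbb E\,\Sigma^{2h}=O\big(h^{-n/4}+2^{-hn/4}\big)=O(h^{-n/4}).$$
Markov's inequality gives (7). ∎

### A.2 Proof of Proposition 4

Fix $i_0\ge1$ with $2^{i_0/40}\ge K$, fix an integer $j_0\ge\max(s,64)$, and put $d=2^{i_0}j_0$.

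Suppose that $M$ has no parallel columns, but that its first $n-d$ rows and its last $n-d$ rows each form a matrix with a parallel pair of columns. The two pairs must be different, and both are parallel on the common rows. This has probability $O(n^44^{-n})$. By symmetry, we may therefore assume that the first $n-d$ rows have no parallel columns.

For $j_0\le j\le d$, let $L_j$ be the integer kernel of the first $n-j$ rows. Then $L_j\subset L_d$, and by Lemma 12 we may assume that all these lattices are unstructured.

We first bound their dimensions. If $\dim L_j=j+i$, some $i$ of the $n-j$ rows lie in the span of the others. Condition on these others, whose integer kernel is $L_j$. When $L_j$ is unstructured, the $i$ rows are orthogonal to it with probability at most $\gamma^i$. Hence
$$\mathbb P(L_j\text{ is unstructured and }\dim L_j>2j)\le\sum_{i>j}(n\gamma)^i=O(0.4^n).$$

We now show that short vectors disappear as rows are added. Let $j\ge2j_0$ be even, and condition on the first $n-j$ rows. Suppose that $L_j$ is unstructured, has dimension at most $2j$, and has no nonzero vector of norm less than $R$. Put $H=\gamma^{-1/8}=2^{n/40}$.

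By packing, $L_j$ has at most $(3H)^{2j}$ vectors of norm at most $HR$. Each nonzero one is orthogonal to the next $j/2$ rows with probability at most $\gamma^{j/2}$. So all nonzero vectors of $L_{j/2}$ have norm larger than $HR$, except with probability at most
$$(3H)^{2j}\gamma^{j/2}=9^j\gamma^{j/4}=O(0.4^n).$$

Start from $j=d$ and $R=1$, and repeat this step $i_0$ times. All nonzero vectors of $L_{j_0}$ then have norm larger than $H^{i_0}\ge K^n$. Since $\ker M\cap\mathbb Z^n\subset L_{j_0}$, the proposition follows. ∎

## Appendix B. Computation of the mean determinant

We add one row at a time, as in Nguyen and Vu's analysis of the log-determinant [18], but under the tilted laws.

Let $A$ consist of the first $k=N-d$ rows of $X$, and let $\Pi$ project onto their orthogonal complement. Write $\mathbb E_k$ for expectation under the tilted law of $A$. Let $\chi_d$ be the norm of a standard Gaussian vector in $\mathbb R^d$. Then
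$$D_N=\prod_{d=1}^Nr_d\,\mathbb E\chi_d,\qquad r_d=\frac{\mathbb E_k\mathbb E_x\|\Pi x\|}{\mathbb E\chi_d}.$$
By the duplication formula,
$$\prod_{d=1}^N\mathbb E\chi_d=\frac{2^{N/2}}{\sqrt\pi}\,\Gamma\Big(\frac{N+1}2\Big)\sim\Big(\frac2{\pi N}\Big)^{1/4}\sqrt{N!}.$$
We must therefore show that $\prod_dr_d\to e^{1/4}$.

We use two published estimates.

- The least singular value of an $n\times k$ random sign matrix, $n\ge k$, exceeds $\varepsilon(\sqrt n-\sqrt{k-1})$ except with probability at most $(C\varepsilon)^{n-k+1}+e^{-cn}$ [19].
- For a uniform sign vector $x$ and a fixed matrix $B$, the Hanson–Wright inequality [20] reads
$$\mathbb P(|x^TBx-\operatorname{tr}B|>t)\le2\exp\big(-c\min(t^2/\|B\|_F^2,\ t/\|B\|_{\mathrm{op}})\big).$$

*The diagonal of $\Pi$.* Let $N^{0.9}\le d<N$. Denote the columns of $A$ by $a_j$, and put $G=AA^T$ and $G_j=G-a_ja_j^T$. Except with probability $O(e^{-cd})$, the first estimate gives $\|G_j^{-1}\|_{\mathrm{op}}\le CN/d^2\le CN^{-0.8}$ for all $j$. In that case $\|G_j^{-1}\|_F\le CN^{-0.3}$, and the Sherman–Morrison formula gives
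$$1/\Pi_{jj}=1+a_j^TG_j^{-1}a_j,\qquad|\operatorname{tr}G_j^{-1}-\operatorname{tr}G^{-1}|\le\|G_j^{-1}\|_{\mathrm{op}}.$$
Since $a_j$ is independent of $G_j$, the second estimate yields $1/\Pi_{jj}=1+\operatorname{tr}G^{-1}+O(N^{-1/4})$ for all $j$, except with probability $O(e^{-cN^{0.1}})$. As $\sum_j\Pi_{jj}=d$, we obtain
$$\Pi_{jj}=(1+O(N^{-1/4}))\,d/N\qquad(d\ge N^{0.9}).\tag{8}$$
The case $d=N$ is trivial. The entries $\Pi_{jj}$ decrease as rows are added, so also
$$\max_j\Pi_{jj}=O(N^{-0.1})\qquad(d<N^{0.9}).\tag{9}$$
By Lemma 3, both statements fail with probability $O(e^{-cN^{0.1}})$ under the tilted laws as well.

*The factors $r_d$.* For a fixed projection $\Pi$ of rank $d$, put $\Delta=\|\Pi x\|^2/d-1$. Then
$$\mathbb E\Delta=0,\qquad\mathbb E\Delta^2=\frac{2}{d^2}\Big(d-\sum_j\Pi_{jj}^2\Big),\qquad\mathbb E|\Delta|^3=O(d^{-3/2}),$$
the last bound by Hanson–Wright. Now use $\sqrt{1+\Delta}=1+\Delta/2-\Delta^2/8+O(|\Delta|^3)$ and $\mathbb E\chi_d=\sqrt d\,(1-1/(4d)+O(d^{-2}))$. This gives
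$$r_d=1+\frac1{4d^2}\,\mathbb E_k\sum_j\Pi_{jj}^2+O(d^{-3/2}).$$
The middle term is always at most $1/(4d)$. By (8) it is $(1+o(1))/(4N)$ for $d\ge N^{0.9}$, and by (9) it is $O(N^{-0.1}/d)$ for smaller $d$. Hence, for every large fixed $d_0$,
$$\sum_{d>d_0}\ln r_d=\tfrac14+o(1)+O(d_0^{-1/2}).$$

For fixed $d\le d_0$, the vector $\Pi x$ is a sum of independent vectors of norms $\sqrt{\Pi_{jj}}$, and its covariance is the identity on the range of $\Pi$. By (9), Lindeberg's theorem and the bound $\mathbb E\|\Pi x\|^2=d$, we get $r_d\to1$. Letting first $N$ and then $d_0$ tend to infinity proves Proposition 5. ∎

## References

1. F. Benatti, M. Gharahi, G. Gramegna, S. Mancini, V. Parisi, *Pseudo quantum advantages in perceptron storage capacity*, arXiv:2511.01028.
2. F. Benatti, M. Gharahi, G. Gramegna, S. Mancini, V. Parisi, *Periodic readout induces a first-order generalization transition in a quantum perceptron*, arXiv:2611.10887.
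3. M. Benedetti et al., *Overlap gap and computational thresholds in the square wave perceptron*, arXiv:2506.05197.
4. P. Baldi, R. Vershynin, *On neuronal capacity*, NeurIPS (2018).
5. T. M. Cover, *Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition*, IEEE Trans. Electron. Comput. 14 (1965), 326.
6. Yu. A. Zuev, *Asymptotics of the logarithm of the number of threshold functions of the algebra of logic*, Soviet Math. Dokl. 39 (1989), 512.
7. A. M. Odlyzko, *On subspaces spanned by random selections of ±1 vectors*, J. Combin. Theory A 47 (1988), 124.
8. J. Kahn, J. Komlós, E. Szemerédi, *On the probability that a random ±1-matrix is singular*, J. Amer. Math. Soc. 8 (1995), 223.
9. A. A. Irmatov, *Singularity of {±1}-matrices and asymptotics of the number of threshold functions*, arXiv:2004.03400.
10. X. Xie, *Boolean threshold functions, neuron capacity, and memory retrieval*, arXiv:2609.29756.
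11. R. Durbin, D. E. Rumelhart, *Product units: a computationally powerful and biologically plausible extension to backpropagation networks*, Neural Comput. 1 (1989), 133.
12. M. Schmitt, *On the complexity of computing and learning with multiplicative neural networks*, Neural Comput. 14 (2002), 241.
13. L. Moci, *A Tutte polynomial for toric arrangements*, Trans. Amer. Math. Soc. 364 (2012), 1067.
14. K. Tikhomirov, *Singularity of random Bernoulli matrices*, Ann. of Math. 191 (2020), 593.
15. L. Kuipers, H. Niederreiter, *Uniform Distribution of Sequences*, Wiley (1974).
16. A. Ferber, V. Jain, K. Luh, W. Samotij, *On the counting problem in inverse Littlewood–Offord theory*, J. London Math. Soc. 103 (2021), 1333.
17. T. Tao, V. Vu, *Additive Combinatorics*, Cambridge University Press (2006).
18. H. H. Nguyen, V. Vu, *Random matrices: law of the determinant*, Ann. Probab. 42 (2014), 146.
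19. M. Rudelson, R. Vershynin, *Smallest singular value of a random rectangular matrix*, Comm. Pure Appl. Math. 62 (2009), 1707.
20. M. Rudelson, R. Vershynin, *Hanson–Wright inequality and sub-gaussian concentration*, Electron. Commun. Probab. 18 (2013), no. 82.
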